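\documentclass[11pt]{amsart}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsfonts}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\eps{{\varepsilon}}
\def\dint{\textup{d}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Orders of growth of face numbers of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n$ be the convex hull of $n$ independent uniform points in an arbitrary convex body in $\R^d$, $d\ge 2$. We prove that, up to factors depending only on $d$, every expected face number satisfies two sharp monotonicity laws: $\E f_j(P_n)/(\log n)^{d-1}$ increases and $\E f_j(P_n)/n^{(d-1)/(d+1)}$ decreases. For $d\le3$ we determine all possible orders of growth. They are the sequences $\rho(\log n)^{d-1}$, where $\rho$ is positive, convex and strictly increasing, and $e^{-x/(d+1)}\rho(x)$ is nonincreasing. For $d\ge4$ all these orders occur, and they exhaust the possibilities up to a change of the sample size from $n$ to $n^{1+\eps}$. The main tool is a covering of the floating body by few simplices.
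\end{abstract}

\maketitle

\section{Introduction}
Fix a convex body $K\subset\R^d$, $d\ge2$, and independent random points $X_1,X_2,\dots$ with the uniform distribution in $K$. The random polytope $P_n=[X_1,\dots,X_n]$ is the convex hull of the first $n$ of them, and $f_j(P_n)$ is the number of its $j$-dimensional faces, $0\le j\le d-1$. The expectation $\E f_j(P_n)$ is well understood at the two ends of the spectrum of convex bodies. It has order $(\log n)^{d-1}$ if $K$ is a polytope, and order $n^{(d-1)/(d+1)}$ if $K$ is smooth with positive curvature, see B\'ar\'any and Buchta \cite{BB} and Reitzner \cite{Re}. For arbitrary $K$, the work of B\'ar\'any and Larman \cite{BL} and B\'ar\'any \cite{Ba} gives
\begin{equation}\label{eq:BL}
(\log n)^{d-1}\ \lesssim\ \E f_j(P_n)\ \lesssim\ n^{\frac{d-1}{d+1}},\qquad n\ge d+1 .
\end{equation}
Throughout, $A\lesssim B$ means that $A\le CB$ with a constant $C$ depending only on $d$, and $A\asymp B$ means that $A\lesssim B\lesssim A$.

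The bounds \eqref{eq:BL} concern one sample size at a time. This paper is about the relations between different sample sizes for the same body, a topic suggested by the note of Beermann and Reitzner \cite{BR} on monotonicity. Section \ref{sec:mon} gives the sharp comparison between two sample sizes, and Section \ref{sec:conv} describes the possible shapes of the whole sequence. Both rest on a covering theorem proved in Section \ref{sec:cover}. For background on random polytopes in general convex bodies see the survey \cite{BaS}.

\section{Monotonicity of the number of faces with respect to $n$}\label{sec:mon}
Does $\E f_j(P_n)$ increase with $n$? For vertices the question appears in Vu \cite{Vu}. The answer is yes in the plane by Devillers et al.\ \cite{DGGMR}, and in dimension three by Aiger \cite{Ai}. Pafis and Tziotziou \cite{PT} recently proved it for $j=0$ in every dimension. For the ball, facets were treated in \cite{BR} and all faces by Kabluchko, Th\"ale and Zaporozhets \cite{KTZ}. For general probability measures monotonicity fails \cite{BFGHR}.

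As pointed out in \cite{BR}, the obstacle for general bodies is their irregular behaviour. For most convex bodies in the sense of Baire category, $\E f_j(P_n)$ comes close to each of the two bounds in \eqref{eq:BL} infinitely often \cite{BL,Ba}. So periods of fast growth are followed by very long periods of slow growth, and one would like to know how slow these can be. The explicit lower bounds for the increments in \cite{Ai,PT} are summable in $n$, and they leave room for periods in which the sequence is practically constant. Our first result shows that, up to a constant factor, there is no range of sample sizes in which a convex body is slower than a simplex or faster than a ball.

\begin{theorem}\label{th:ratio}
Let $d\ge2$. For every convex body $K\subset\R^d$, every $0\le j\le d-1$ and all $N\ge n\ge d+1$,
\begin{equation}\label{eq:ratio}
\Big(\frac{\log N}{\log n}\Big)^{d-1}\ \lesssim\ \frac{\E f_j(P_N)}{\E f_j(P_n)}\ \lesssim\ \Big(\frac Nn\Big)^{\frac{d-1}{d+1}} .
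\end{equation}
\end{theorem}

For $n=d+1$ this is \eqref{eq:BL}. Up to constants, the lower bound is attained by the simplex and the upper bound by the ball, for all $n$ and $N$. The upper bound is a quick consequence of the economic cap covering theorem of \cite{BL}; the substance of the theorem is the lower bound. It gives a monotonicity statement free of constant factors, for all bodies and all faces.

\begin{corollary}\label{cor:mon}
There is a constant $C$, depending only on $d$, such that $\E f_j(P_N)>\E f_j(P_n)$ for every convex body $K\subset\R^d$ and every $0\le j\le d-1$, whenever $n\ge d+1$ and $N\ge n^{C}$.
\end{corollary}

From \eqref{eq:BL} one obtains this only for $N\ge\exp(Cn^{1/(d+1)})$. We do not settle whether $N=n+1$ suffices when $d\ge4$ and $j\ge1$.

The proof also shows that a single small value of the sequence forces $K$ to be close to a polytope.

\begin{corollary}\label{cor:stab}
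Suppose that $\E f_j(P_n)\le A(\log n)^{d-1}$ for one $j$ and one $n\ge d+1$. Then $K$ contains a polytope $Q$ with
$$ f_0(Q)\lesssim A\qquad\text{and}\qquad \frac{V_d(K\setminus Q)}{V_d(K)}\lesssim A\,\frac{(\log n)^{d-1}}{\sqrt n},$$
where $V_d$ denotes volume. In particular, $\E f_j(P_n)/(\log n)^{d-1}\to\infty$ unless $K$ is a polytope.
\end{corollary}

\section{Convexity of the number of faces with respect to $\log n$}\label{sec:conv}
Which sequences occur as the order of growth of $\E f_j(P_n)$? Besau, Gusakova and Th\"ale \cite{BGT} obtained orders strictly between the bounds \eqref{eq:BL} from products of balls. For uniform points this gives finitely many orders in each dimension. The closest general results known to us concern the related problem of volume growth in Hilbert geometries. There Vernicos characterized polytopes by minimal growth \cite{Ve1} and constructed planar examples of intermediate growth \cite{Ve2}, and Vernicos and Walsh \cite{VW} expressed the exponential growth rate through approximation by polytopes with few flags.

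Put $\beta=1/(d+1)$. We call a function $\rho\colon[0,\infty)\to[1,\infty)$ \emph{admissible} if
$$ \rho\ \text{is convex},\qquad e^{-\beta x}\rho(x)\ \text{is nonincreasing},\qquad \rho(0)=1,\quad \rho(x)\ge1+\beta x .$$
The last two conditions are a normalization. Indeed, if a positive, strictly increasing function $r$ has the first two properties, then
\begin{equation}\label{eq:norm}
\rho(x)=\max\{1+\beta x,\ r(x)/r(0)\}
\end{equation}
is admissible, and $\rho/r$ is bounded away from $0$ and $\infty$. The smallest admissible function, $1+\beta x$, corresponds to the simplex, and the largest, $e^{\beta x}$, to the ball.

\begin{theorem}\label{th:class}
The following hold for all $0\le j\le d-1$ and $n\ge d+1$.
\begin{enumerate}
\item[(a)] Let $d\ge2$. For every admissible $\rho$ there is a convex body $K\subset\R^d$ with
\begin{equation}\label{eq:class}
\E f_j(P_n)\asymp\rho(\log n)^{d-1}.
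\end{equation}
\item[(b)] Let $d\in\{2,3\}$. For every convex body $K\subset\R^d$ there is an admissible $\rho$ with \eqref{eq:class}.
\item[(c)] Let $d\ge2$. For every convex body $K\subset\R^d$ there is an admissible $\rho$ such that, for all $0<\eps\le1$,
$$ \rho(\log n)^{d-1}\ \lesssim\ \E f_j(P_n)\ \lesssim\ \eps^{-(d-1)}\rho\big((1+\eps)\log n\big)^{d-1}. $$
\end{enumerate}
\end{theorem}

Parts (a) and (b) answer the question completely in dimensions two and three. We do not know whether (b) holds for $d\ge4$. For the usual scale of growth rates, the answer is complete in every dimension.

\begin{corollary}\label{cor:scale}
Let $d\ge2$ and $p,q\in\R$. There is a convex body in $\R^d$ for which $\E f_j(P_n)/(n^p(\log n)^q)$ stays bounded away from $0$ and $\infty$ if and only if
$$ p=0,\ q\ge d-1,\qquad\text{or}\qquad 0<p<\tfrac{d-1}{d+1},\qquad\text{or}\qquad p=\tfrac{d-1}{d+1},\ q\le0 .$$
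\end{corollary}

Necessity follows from \eqref{eq:BL}. For sufficiency, apply \eqref{eq:norm} and part (a) to $r(x)=(e^{px}(x+x_0)^q)^{1/(d-1)}$ with $x_0$ large.

By Efron's identity, all results of Sections \ref{sec:mon} and \ref{sec:conv} also hold with $n\,\E V_d(K\setminus P_n)/V_d(K)$ in place of $\E f_j(P_n)$.

\section{Economic simplex coverings}\label{sec:cover}
By affine invariance we assume $V_d(K)=1$. For $x\in K$ let
$$ M(x)=(K-x)\cap(x-K),\qquad u(x)=u_K(x)=V_d(M(x)), $$
so that $x+M(x)$ is the Macbeath region of $x$. The function $u$ is continuous and vanishes exactly on $\partial K$, and $u^{1/d}$ is concave by the Brunn--Minkowski inequality. If $L\subset K$ is a convex body, then $u_L\le u$ on $L$. Since $\int_Lu_L=2^{-d}V_d(L)^2$, we have
\begin{equation}\label{eq:max}
u(x)\ge2^{-d}V_d(L)\quad\text{for some } x\in\inte L .
\end{equation}
For $b\in\R$ we put
$$ W(b)=e^{b}\,V_d(\{u\le e^{-b}\}). $$
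Thus $W(0)=1$, and $W(c)\le e^{c-b}W(b)$ for $b\le c$. The goal of this section is the following theorem.

\begin{theorem}\label{th:cover}
There is a constant $T_0\ge1$, depending only on $d$, such that for $c\ge b+T_0$ the set $\{u>e^{-b}\}$ can be covered by
$$ \lesssim\ \frac{W(c)}{(c-b)^{d-1}} $$
simplices contained in $\{u\ge e^{-c}\}$.
\end{theorem}

A covering by $\lesssim W(c)$ simplices is what one expects from the cap covering technique. The gain is the denominator.

\subsection{The Wet Part}
We start with a weak form of monotonicity. In view of (W1) below it is in line with \cite{PT}, but it has a short direct proof.

\begin{lemma}\label{le:mon}
If $b\le c$, then $W(b)\lesssim W(c)$. In particular, $W(b+1)\asymp W(b)$.
\end{lemma}

\begin{proof}
Let $o$ be a maximum point of $u$. Fix $z\in\partial K$ and put $w=o-z$ and $y_\theta=z+\theta w$. Let $0<\theta\le\theta'\le\frac12$. By convexity, $M(y_{\theta'})$ contains $\frac12M(y_\theta)$ and the points $\pm\theta'w$. The longest chord of the symmetric body $M(y_\theta)$ parallel to $w$ passes through the origin, so its length is at most $2\theta|w|$. If $\pi$ is the orthogonal projection along $w$, it follows that
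$$ u(y_\theta)\le2\theta|w|\,V_{d-1}(\pi M(y_\theta)),\qquad
u(y_{\theta'})\ge\frac{2\theta'|w|}{d\,2^{d-1}}\,V_{d-1}(\pi M(y_\theta)). $$
Hence $u(y_\theta)\le d2^{d-1}(\theta/\theta')\,u(y_{\theta'})$.

The function $\theta\mapsto u(y_\theta)$ is nondecreasing on $[0,1]$, so it is at most $t$ on an interval $[0,\theta_z(t)]$. Taking $\theta'=\theta_z(t)/2$ gives $\theta_z(\lambda t)\gtrsim\lambda\theta_z(t)$ for $0<\lambda\le1$. In polar coordinates about $o$, the volume of $\{u\le t\}$ is the integral of $1-(1-\theta_z(t))^d\asymp\theta_z(t)$ with respect to the cone measure on $\partial K$. Therefore $V_d(\{u\le\lambda t\})\gtrsim\lambda V_d(\{u\le t\})$.
\end{proof}

A cap of $K$ is its intersection with a closed halfspace. The wet part of $K$ is usually defined as $\{v\le t\}$, where $v(x)$ is the least volume of a cap containing $x$. It is shown in \cite{BL} that $u\asymp v$, so by Lemma \ref{le:mon} we may use $u$ instead. We quote three results of \cite{BL} and \cite{Ba}, see also \cite{BaS}.

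\begin{enumerate}
\item[(W1)] $\E f_j(P_n)\asymp W(\log n)$ for $0\le j\le d-1$ and $n\ge d+1$.
\item[(W2)] $W(b)\lesssim e^{(d-1)\beta b}$ for all $b\in\R$.
\item[(W3)] (Economic cap covering.) For $b\ge0$, the set $\{u\le e^{-b}\}$ is covered by $\lesssim W(b)$ caps, each of volume $\lesssim e^{-b}$.
\end{enumerate}
They are usually stated for $n$ and $b$ above a threshold depending on $d$. Below the threshold they are trivial, because $W(b)=e^b$ for $b\le0$, and $W(b)\asymp1$ for bounded $b\ge0$.

\begin{lemma}\label{le:upper}
If $0\le b\le c$, then $W(c)\lesssim e^{(d-1)\beta(c-b)}\,W(b)$.
\end{lemma}

\begin{proof}
Let $L$ be one of the caps in (W3). We have $u_L\le u$ on $L$, so (W2), applied to a rescaled copy of $L$, gives
$$ e^cV_d(L\cap\{u\le e^{-c}\})\lesssim\big(e^cV_d(L)\big)^{(d-1)\beta}\lesssim e^{(d-1)\beta(c-b)} .$$
Now sum over the caps.
\end{proof}

Since $(d-1)\beta<1$, there is a constant $\kappa\ge1$, depending only on $d$, such that $\{u\le e^{-b-\kappa}\}$ has at most half the volume of $\{u\le e^{-b}\}$ for all $b\ge 0$. Thus
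\begin{equation}\label{eq:layer}
W(b)\le2e^bV_d(\Lambda_b),\qquad\text{where }\ \Lambda_b=\{e^{-b-\kappa}<u\le e^{-b}\}.
\end{equation}

One simplex can contribute only a little to the wet part. Put $\psi(y)=y$ for $0\le y\le1$, and $\psi(y)=(1+\log y)^{d-1}$ for $y\ge1$. This function is increasing, and $\psi(2y)\lesssim\psi(y)$.

\begin{lemma}\label{le:simplex}
For every simplex $S\subset K$ and every $b\in\R$,
$$ e^bV_d(S\cap\{u\le e^{-b}\})\lesssim\psi\big(e^bV_d(S)\big).$$
\end{lemma}

\begin{proof}
This is clear if $e^bV_d(S)\le1$. Otherwise let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $x\in S$. It suffices to treat the part of $S$ where $\lambda_0$ is the largest. There we stay in $S$ if each $\lambda_i$ with $i\ge1$ is changed by at most $\lambda_i/d$. Hence $u(x)\gtrsim V_d(S)\lambda_1\cdots\lambda_d$. The claim follows because $\{\lambda\in[0,1]^d\colon\lambda_1\cdots\lambda_d\le t\}$ has measure $\lesssim t(1+|\log t|)^{d-1}$.
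\end{proof}

\subsection{A Metric on the Body}
Let $\cA$ be the set of nonzero affine functions that are nonnegative on $K$. For $x,y\in\inte K$ put
$$ D(x,y)=\sup_{\ell\in\cA}\Big|\log\frac{\ell(x)}{\ell(y)}\Big| .$$
This is Thompson's variant of the Hilbert metric. Its balls are defined by linear inequalities and hence are convex. We have
$$ M(x)=\{z\colon|\ell(x+z)-\ell(x)|\le\ell(x)\ \text{for all }\ell\in\cA\},$$
and $\ell(x+z)-\ell(x)$ does not depend on $x$. Therefore
\begin{equation}\label{eq:lip}
u(y)\le e^{dD(x,y)}u(x),
\end{equation}
and, for $0<\theta<1$,
\begin{equation}\label{eq:ball}
D(x,y)\le-\log(1-\theta)\qquad\text{if }\ y\in x+\theta M(x).
\end{equation}
In particular $D$ is continuous. This link between Macbeath regions and metric balls is well known, see \cite{VW}.

We need coverings of bounded multiplicity at large scales. A metric space has \emph{finite Nagata dimension} if there are constants $\nu$ and $C$ with the following property: for every $s>0$ the space has a covering by sets of diameter at most $Cs$ such that each set of diameter at most $s$ meets at most $\nu$ of them. Lang and Schlichenmaier \cite{LS} proved that every homogeneous Hadamard manifold has finite Nagata dimension. We transfer this to $K$ by attaching an ellipsoid to each point, a standard device in convex projective geometry.

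\begin{lemma}\label{le:nagata}
There are constants $\nu$ and $\gamma$, depending only on $d$, such that for every $T\ge1$ the set $\inte K$ has a covering by sets of $D$-diameter at most $\gamma T$, of which at most $\nu$ meet any given closed $D$-ball of radius $2T$.
\end{lemma}

\begin{proof}
Regard $\ell\in\cA$ as a linear form on $\R^{d+1}$ with $\ell(x,1)=\ell(x)$. Each $x\in\inte K$ defines a norm
$$ \|\xi\|_x=\sup_{\ell\in\cA}\frac{|\ell(\xi)|}{\ell(x)},\qquad\xi\in\R^{d+1}. $$
Define the distance $\delta$ between two norms as the supremum of the absolute value of the logarithm of their ratio. Then $\delta(\|\cdot\|_x,\|\cdot\|_y)\le D(x,y)$, and the vectors $(x,1)$ and $(y,1)$ show that equality holds. By John's theorem there is a Euclidean norm $E(x)$ within distance $\frac12\log(d+1)$ of $\|\cdot\|_x$. Thus
$$ |\delta(E(x),E(y))-D(x,y)|\le\log(d+1).$$

Euclidean norms correspond to positive definite matrices. If $\mu_i$ are the eigenvalues of $A^{-1}B$, then $\delta(A,B)=\frac12\max_i|\log\mu_i|$. This is equivalent to the Riemannian distance $(\sum_i\log^2\mu_i)^{1/2}$, for which the positive definite matrices form a homogeneous Hadamard manifold. This manifold depends only on $d$. Take the covering provided by \cite{LS} for the metric $\delta$ and $s=4T+\log(d+1)$, and pull it back by $E$.
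\end{proof}

\subsection{Proof of the Covering Theorem}
We divide the level set $\{u=e^{-c}\}$ at random into clusters of diameter about $c-b$, and span simplices only where $d$ clusters meet. The argument is a discrete relative of the deformation theorem of Federer and Fleming \cite{FF} and of Gromov's bounds for the simplicial volume \cite{Gr}. Clustering by randomly shifted distances is borrowed from Miller, Peng and Xu \cite{MPX}.

\begin{proof}[Proof of Theorem \ref{th:cover}]
Put $T_0=4d(\gamma+3)$ and
$$ T=\frac{c-b}{d(\gamma+3)}\ge4 .$$
We may assume that the open convex set $\Omega=\{u>e^{-b}\}$ contains a point $o$. Then $\Sigma=\{u=e^{-c}\}$ is the boundary of the convex body $\{u\ge e^{-c}\}$, which has $o$ in its interior.

\emph{Step 1: a net.} Let $Y\subset\Sigma$ be a maximal set with pairwise $D$-distances at least $1$. By \eqref{eq:ball} the sets $x+\frac13M(x)$, $x\in Y$, are disjoint. They have volume $3^{-d}e^{-c}$, and by \eqref{eq:lip} they lie in $\{u\le e^{d-c}\}$. Hence $|Y|\lesssim W(c-d)\lesssim W(c)$. Every point of $\Sigma$ has distance less than $1$ from $Y$.

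\emph{Step 2: random clusters.} Lemma \ref{le:nagata} yields a partition of $Y$ into nonempty sets $U_1,\dots,U_k$ of diameter at most $\gamma T$, of which at most $\nu$ meet any ball of radius $2T$. Choose points $p_i\in U_i$, and let $\xi_1,\dots,\xi_k$ be independent and uniform in $[0,T]$. For $x\in Y$ put
$$ g_i(x)=D(x,U_i)+\xi_i,\qquad g(x)=\min_ig_i(x),\qquad J(x)=\{i\colon g_i(x)\le g(x)+4\}, $$
and let $i(x)$ be an index attaining the minimum. The functions $g_i$ and $g$ are $1$-Lipschitz, so
\begin{equation}\label{eq:near}
i(x')\in J(x)\qquad\text{if } x,x'\in Y\ \text{and}\ D(x,x')\le2 .
\end{equation}
Since $g(x)\le T$, every $i\in J(x)$ satisfies $D(x,U_i)\le T+4\le2T$. Thus $J(x)$ is contained in a nonrandom set of at most $\nu$ indices, and
\begin{equation}\label{eq:far}
D(x,p_i)\le(\gamma+2)T\qquad\text{for } i\in J(x).
\end{equation}

Call $x\in Y$ a \emph{junction} if $|J(x)|\ge d$. For $d$ given indices to lie in $J(x)$, the corresponding values $g_i(x)$ must differ by at most $4$. Once one of the $d$ variables $\xi_i$ is fixed, this confines each of the others to an interval of length $8$. Hence
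$$ \P(x\text{ is a junction})\le\binom\nu d\Big(\frac8T\Big)^{d-1}. $$
We fix values of $\xi_1,\dots,\xi_k$ for which the number of junctions is at most its expectation. There are then $\lesssim W(c)/(c-b)^{d-1}$ junctions.

\emph{Step 3: the covering.} For $x\in Y$ consider the polytope
$$ R_x=\conv\big(\{o\}\cup\{p_i\colon i\in J(x)\}\big)\subset\{u\ge e^{-c}\}. $$
We claim that these polytopes cover $\Omega$. Let $(\chi_x)_{x\in Y}$ be the continuous partition of unity on $\Sigma$ for which $\chi_x(y)$ is proportional to $\max\{0,1-D(x,y)\}$, and define
$$ G(y)=\sum_{x\in Y}\chi_x(y)\,p_{i(x)},\qquad y\in\Sigma .$$
Given $y\in\Sigma$, choose $x\in Y$ with $D(x,y)<1$. By \eqref{eq:near}, $G(y)$ is a convex combination of the points $p_i$ with $i\in J(x)$. In particular $G(y)\in R_x$. By \eqref{eq:far} and the convexity of balls, the segment $[y,G(y)]$ lies within distance $(\gamma+2)T$ of $x$. On this segment \eqref{eq:lip} gives
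$$ u\le e^{d(\gamma+2)T-c}<e^{-b}, $$
so the segment misses $\Omega$.

It follows that $G$ is homotopic in $\R^d\setminus\{o\}$ to the inclusion of $\Sigma$. The radial projection of $G$ from $o$ therefore has degree one, and every ray starting at $o$ meets $G(\Sigma)$. Let $z\in\Omega\setminus\{o\}$, and let $G(y)$ lie on the ray through $z$. Since $[o,z]\subset\Omega$ and $G(y)\notin\Omega$, we obtain $z\in[o,G(y)]\subset R_x$ for some $x\in Y$. This proves the claim.

If $x$ is not a junction, then $R_x$ has at most $d$ vertices and volume zero. So the part of $\Omega$ not covered by the polytopes of the junctions is an open set of volume zero, and hence empty. Finally, each $R_x$ has at most $\nu+1$ vertices, and by Carath\'eodory's theorem it is a union of at most $2^{\nu+1}$ simplices.
\end{proof}

\section{Face numbers of random polytopes}
By (W1), Theorems \ref{th:ratio} and \ref{th:class} are statements about $W$. We first treat arbitrary bodies, then sharpen the result for $d\le3$, and finally construct the examples.

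\subsection{The Case of Arbitrary Dimension}\label{sub:all}

\begin{proof}[Proof of Theorem \ref{th:ratio}]
The upper bound is Lemma \ref{le:upper}. For the lower bound we show that
\begin{equation}\label{eq:BG}
\frac{W(b)}{(1+b)^{d-1}}\lesssim\frac{W(c)}{(1+c)^{d-1}},\qquad0\le b\le c .
\end{equation}
If $c\le2(b+\kappa+T_0)$, then $1+c\lesssim1+b$ and Lemma \ref{le:mon} applies. Otherwise $c-b-\kappa\ge c/2\ge T_0$. By Theorem \ref{th:cover}, applied to the levels $b+\kappa$ and $c$, the layer $\Lambda_b$ is covered by $\lesssim W(c)/c^{d-1}$ simplices in $K$. They have volume at most one. Now \eqref{eq:layer} and Lemma \ref{le:simplex} give
$$ W(b)\lesssim\frac{W(c)}{c^{d-1}}\,\psi(e^b)=\frac{W(c)}{c^{d-1}}\,(1+b)^{d-1}, $$
which proves \eqref{eq:BG}.
\end{proof}

Corollary \ref{cor:mon} is immediate from \eqref{eq:ratio}.

\begin{proof}[Proof of Corollary \ref{cor:stab}]
Put $c=\log n$, so that $W(c)\lesssim Ac^{d-1}$. Note that $A\gtrsim1$ by \eqref{eq:BL}. Apply Theorem \ref{th:cover} to the levels $c/2$ and $c+T_0$, and let $Q$ be the convex hull of the simplices, or a point of $K$ if there are none. Then $f_0(Q)\lesssim A$, and Lemma \ref{le:mon} gives
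$$ V_d(K\setminus Q)\le e^{-c/2}W(c/2)\lesssim Ac^{d-1}e^{-c/2} .$$
If the hypothesis holds with the same $A$ for infinitely many $n$, then $K$ is a limit of polytopes with a bounded number of vertices, and hence a polytope.
\end{proof}

For Theorem \ref{th:class} (b) and (c) we use the same function $\rho$. Put $r=W^{1/(d-1)}$ on $[0,\infty)$, and let
\begin{equation}\label{eq:env}
\rho_0(x)=\inf\big\{(1-\lambda)r(a)+\lambda r(c)\colon\ 0\le a\le c,\ \ 0\le\lambda\le1,\ \ (1-\lambda)a+\lambda c=x\big\}
\end{equation}
be its largest convex minorant. Define
$$ \rho_1(x)=\sup_{t\ge0}e^{-\beta t}\rho_0(x+t),\qquad\rho(x)=\max\{1+\beta x,\ \rho_1(x)/\rho_1(0)\}. $$
Lemma \ref{le:upper} gives $\rho_0\le\rho_1\lesssim r$, and in particular $\rho_1(0)\asymp1$. The function $\rho_1$ is convex and $e^{-\beta x}\rho_1(x)$ is nonincreasing, so $\rho$ is admissible. Since $1+x\lesssim r(x)$ by \eqref{eq:BG}, we have
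\begin{equation}\label{eq:sandwich}
\rho_0\lesssim\rho\lesssim r .
\end{equation}
It remains to bound $\rho_0$ from below.

\begin{proof}[Proof of Theorem \ref{th:class} (c)]
Let $b=\log n\ge1$ and $x=(1+\eps)b$, and take $a,c,\lambda$ as in \eqref{eq:env}. If $a\ge b$, then $r(a)\gtrsim r(b)$ and $r(c)\gtrsim r(b)$ by Lemma \ref{le:mon}. If $a<b$, then $\lambda=(x-a)/(c-a)\ge\eps b/c$, while $r(c)\gtrsim(c/b)\,r(b)$ by \eqref{eq:BG}. Together the two cases give $\rho_0(x)\gtrsim\eps\,r(b)$. The assertion follows from \eqref{eq:sandwich} and (W1).
\end{proof}

\subsection{The Case of Dimensions Two and Three}
Here we use the following fact. If $d\le3$ and $Q_1\subset\inte Q_2$ are convex $d$-polytopes, then $Q_2\setminus\inte Q_1$ is a union of
\begin{equation}\label{eq:CS}
\lesssim f_0(Q_1)+f_0(Q_2)
\end{equation}
simplices, where new vertices are allowed. In the plane this follows by triangulating the annulus and using Euler's formula. In $\R^3$ it is a theorem of Chazelle and Shouraboura \cite{CS}. By Euler's formula it also holds for $Q_1=\emptyset$. This is the only place where the dimension is restricted.

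\begin{lemma}\label{le:three}
Let $d\le3$ and $0\le a<b<c$, with $2(\kappa+T_0)\le b-a\le c-b$. Then
$$ W(b)\lesssim W(a)+\Big(\frac{b-a}{c-b}\Big)^{d-1}W(c). $$
\end{lemma}

\begin{proof}
Put $h=b-a$. Apply Theorem \ref{th:cover} to the pairs of levels $(a-h,a)$ and $(b+\kappa,c)$, and take the convex hulls of the two coverings. We obtain polytopes with
$$ \{u>e^{h-a}\}\subset Q_1\subset\{u\ge e^{-a}\}\subset\{u>e^{-b-\kappa}\}\subset Q_2\subset K $$
and
$$ f_0(Q_1)\lesssim\frac{W(a)}{h^{d-1}},\qquad f_0(Q_2)\lesssim\frac{W(c)}{(c-b)^{d-1}} .$$
If $\{u>e^{h-a}\}$ is empty, we take $Q_1=\emptyset$.

Write $Q_2\setminus\inte Q_1$ as a union of simplices as in \eqref{eq:CS}. They cover $\Lambda_b$. On each such simplex $S$ we have $u\le e^{h-a}$, so \eqref{eq:max} gives $e^bV_d(S)\le2^de^{2h}$. By \eqref{eq:layer} and Lemma \ref{le:simplex},
$$ W(b)\lesssim\big(f_0(Q_1)+f_0(Q_2)\big)\,h^{d-1}, $$
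which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class} (b)]
By \eqref{eq:env} and \eqref{eq:sandwich} it suffices to show that
$$ r(b)\lesssim\frac{c-b}{c-a}\,r(a)+\frac{b-a}{c-a}\,r(c),\qquad0\le a<b<c .$$
If $b-a\ge c-b$, the second weight is at least $\frac12$, and we use Lemma \ref{le:mon}. Otherwise the first weight is at least $\frac12$, and the second is at least $\frac12(b-a)/(c-b)$. In that case we use $W(b)\le e^{b-a}W(a)$ if $b-a<2(\kappa+T_0)$, and Lemma \ref{le:three} if not.
\end{proof}

\subsection{The Case of Takagi Bodies}
It remains to prove Theorem \ref{th:class} (a). Fix $d\ge2$ and an admissible $\rho$. We first decompose $\rho$ into piecewise linear functions whose sum and maximum have the same order.

\begin{lemma}\label{le:hinge}
There are $0=y_0\le y_1\le\dots\le\infty$ such that $2^i\le\rho(y_i)$ whenever $y_i<\infty$, and such that for all $b\ge0$
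\begin{equation}\label{eq:hinge}
\sum_{i\colon y_i\le b}2^i(1+b-y_i)\ \lesssim\ \rho(b)\ \lesssim\ \max_{i\colon y_i\le b}2^i(1+b-y_i).
\end{equation}
\end{lemma}

\begin{proof}
Define $t_k$ by $\rho(t_k)=2^k$, $k\ge0$, and put $s_k=2^k/(t_{k+1}-t_k)$. By convexity the slopes $s_k$ are nondecreasing. Admissibility gives $s_0\ge\beta$ and $s_k\le2^k\beta/\log2$. Let
$$ y_i=\min\{t_k\colon s_k\ge2^is_0\},\qquad\min\emptyset=\infty .$$
If $y_i=t_k$, then $2^i\le s_k/s_0<2^{k+1}$, and hence $2^i\le2^k=\rho(y_i)$.

Let $t_m\le b<t_{m+1}$. We have just seen that $\sum_{y_i\le b}2^i\le2\rho(b)$. For $t_k\le t<t_{k+1}$, the condition $y_i\le t$ means $2^i\le s_k/s_0$. Therefore
$$ \sum_{y_i\le b}2^i(b-y_i)=\int_0^b\sum_{y_i\le t}2^i\,\dint t\le\sum_{k=0}^m\frac{2s_k}{s_0}(t_{k+1}-t_k)\lesssim2^m\le\rho(b). $$
This proves the first inequality. For the second, take $i=0$ if $m=0$. If $m\ge1$, take $i$ with $2^i\le s_{m-1}/s_0<2^{i+1}$. Then $y_i\le t_{m-1}$, and
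$$ 2^i(b-y_i)\gtrsim s_{m-1}(t_m-t_{m-1})=2^{m-1}\ge\rho(b)/4 . \qedhere $$
\end{proof}

With the convention $e^{-\infty}=0$, put
$$ \eps_i=\sup_{k\ge i}2^{k(d+1)}e^{-y_k},\qquad v_i=2^{-i(d+1)}\eps_i\ \ge\ e^{-y_i}. $$
If $y_k<\infty$, then $2^{k(d+1)}e^{-y_k}\le\rho(y_k)^{d+1}e^{-y_k}\le1$. Hence $1=\eps_0\ge\eps_1\ge\dots\ge0$. On $[0,1]$ define
$$ \tau_i(s)=\sum_{k<i}\eps_k4^{-k}\dist(2^ks,\Z),\qquad\tau=\lim_{i\to\infty}\tau_i .$$
This is a series of Takagi type. Let $\sigma_i$ be the same partial sum with every $\eps_k$ replaced by $1$. As in Archimedes' quadrature of the parabola, $\sigma_i$ is the piecewise linear interpolant of $2s(1-s)$ at the points of $2^{-i}\Z$, so it is concave. Summation by parts gives
\begin{equation}\label{eq:abel}
\tau_i=\eps_i\sigma_i+\sum_{k=1}^i(\eps_{k-1}-\eps_k)\sigma_k ,
\end{equation}
so $\tau_i$ and $\tau$ are concave too. For $x\in[0,1]^{d-1}$ let $F_i(x)=\sum_l\tau_i(x_l)$ and $F(x)=\sum_l\tau(x_l)$. Our convex body is
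$$ K=\{(x,t)\colon x\in[0,1]^{d-1},\ 0\le t\le F(x)\}. $$
Its volume lies between $(d-1)/4$ and $(d-1)/3$. Normalizing it to one multiplies all volumes by a factor $\asymp1$, which does not affect the estimates below.

\begin{proof}[Proof of Theorem \ref{th:class} (a)]
We show that $W(b)\asymp\rho(b)^{d-1}$ for $b\ge0$.

\emph{Upper bound.} Up to a null set, $K$ is the union of the layers $\{F_i\le t\le F_{i+1}\}$, $i\ge0$. Over a dyadic cube of side $2^{-i-1}$, both $F_i$ and $F_{i+1}$ are affine. So the part of the $i$-th layer over this cube is a polytope with at most $2d$ facets and volume $\lesssim v_i$. Thus the $i$-th layer is a union of $\lesssim2^{i(d-1)}$ simplices of volume $\lesssim v_i$, and Lemma \ref{le:simplex} gives
$$ W(b)\lesssim\sum_{i\ge0}2^{i(d-1)}\psi(e^bv_i),\qquad e^bv_i=\sup_{k\ge i}2^{(k-i)(d+1)}e^{b-y_k}. $$
If $b<y_k<\infty$, then by admissibility
$$ 2^{k(d+1)}e^{b-y_k}\le\rho(y_k)^{d+1}e^{b-y_k}\le\rho(b)^{d+1} .$$
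Separating the indices $k$ with $y_k>b$ from the others, we obtain
$$ W(b)\lesssim\sum_{i\ge0}2^{i(d-1)}\psi\big((2^{-i}\rho(b))^{d+1}\big)+\sum_{k\colon y_k\le b}\ \sum_{i=0}^k2^{i(d-1)}(1+b-y_k+k-i)^{d-1}. $$
In the first sum the terms decay geometrically on both sides of $2^i=\rho(b)$, so this sum is $\lesssim\rho(b)^{d-1}$. In the double sum, the inner sum is $\lesss im$-bounded by its last term; that is, the double sum is
$$ \lesssim\sum_{k\colon y_k\le b}\big(2^k(1+b-y_k)\big)^{d-1}\lesssim\rho(b)^{d-1} $$
by \eqref{eq:hinge}.

\emph{Lower bound.} Fix $i$ with $y_i\le b$, so that $\eps_i>0$. For each of the $2^{i(d-1)}$ dyadic cubes $I=I_1\times\dots\times I_{d-1}$ of side $2^{-i}$, let $\ell_I$ be the affine function that agrees with $F_i$ on $I$. Consider the cap
$$ C_I=\{(x,t)\in K\colon t\ge\ell_I(x)\}. $$
It contains the part of the $i$-th layer over $I$, so $V_d(C_I)\gtrsim v_i\ge e^{-y_i}$.

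These caps have bounded overlap. Outside $I_l$, the secant line of $2s(1-s)$ over $I_l$ exceeds $2s(1-s)\ge\sigma_i(s)$ by at least $2\dist(s,I_l)^2$. By \eqref{eq:abel}, the function $\tau_i-\eps_i\sigma_i$ is concave on $[0,1]$ and affine on $I_l$. Hence
$$ \ell_I(x)-F_i(x)\ge2\eps_i\dist(x,I)^2 .$$
On the other hand, $F-F_i\le\frac23(d-1)\eps_i4^{-i}$. So $(x,t)\in C_I$ implies $\dist(x,I)\lesssim2^{-i}$, and each point lies in $\lesssim1$ of the caps.

By \eqref{eq:max} there is a constant $a_0$, depending only on $d$, such that every $C_I$ meets $\{u>e^{-y_i-a_0}\}$. Cover this set by simplices in $K$ according to Theorem \ref{th:cover}, with $c=b+a_0+T_0$. A simplex in $K$ that meets a cap has a vertex in it. By bounded overlap, the covering therefore has $\gtrsim2^{i(d-1)}$ members. It follows that
$$ 2^{i(d-1)}\lesssim\frac{W(b+a_0+T_0)}{(b-y_i+T_0)^{d-1}}\lesssim\frac{W(b)}{(1+b-y_i)^{d-1}} .$$
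Taking the maximum over $i$ and using \eqref{eq:hinge}, we obtain $W(b)\gtrsim\rho(b)^{d-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ai} D. Aiger, Monotonicity of expected face numbers of random polytopes in $\R^3$. arXiv:2612.05819.

\bibitem{Ba} I. B\'ar\'any, Intrinsic volumes and $f$-vectors of random polytopes. Math. Ann. 285 (1989), 671--699.

\bibitem{BaS} I. B\'ar\'any, Random polytopes, convex bodies, and approximation. In: Stochastic Geometry, Lecture Notes in Math. 1892, Springer (2007), 77--118.

\bibitem{BB} I. B\'ar\'any and C. Buchta, Random polytopes in a convex polytope, independence of shape, and concentration of vertices. Math. Ann. 297 (1993), 467--497.

\bibitem{BFGHR} I. B\'ar\'any, M. Fradelizi, X. Goaoc, A. Hubard and G. Rote, Random polytopes and the wet part for arbitrary probability distributions. arXiv:1902.06519.

\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988), 274--291.

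\bibitem{BR} M. Beermann and M. Reitzner, Monotonicity of functionals of random polytopes. arXiv:1706.08342.

\bibitem{BGT} F. Besau, A. Gusakova and C. Th\"ale, Random polytopes in convex bodies: Bridging the gap between extremal containers. arXiv:2411.19163.

\bibitem{CS} B. Chazelle and N. Shouraboura, Bounds on the size of tetrahedralizations. Discrete Comput. Geom. 14 (1995), 429--444.

\bibitem{DGGMR} O. Devillers, M. Glisse, X. Goaoc, G. Moroz and M. Reitzner, The monotonicity of $f$-vectors of random polytopes. Electron. Commun. Probab. 18 (2013), no. 23, 1--8.

\bibitem{FF} H. Federer and W. H. Fleming, Normal and integral currents. Ann. of Math. 72 (1960), 458--520.

\bibitem{Gr} M. Gromov, Volume and bounded cohomology. Publ. Math. IH\'ES 56 (1982), 5--99.

\bibitem{KTZ} Z. Kabluchko, C. Th\"ale and D. Zaporozhets, Beta polytopes and Poisson polyhedra: $f$-vectors and angles. Adv. Math. 374 (2020), 107333.

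\bibitem{LS} U. Lang and T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. Int. Math. Res. Not. 2005, no. 58, 3625--3655.

\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts. In: Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures (2013), 196--203.

\bibitem{PT} M. Pafis and N. Tziotziou, Monotonicity of the expected number of vertices of random polytopes in arbitrary dimension. arXiv:2612.45548.

\bibitem{Re} M. Reitzner, The combinatorial structure of random polytopes. Adv. Math. 191 (2005), 178--208.

\bibitem{Ve1} C. Vernicos, Asymptotic volume in Hilbert geometries. Indiana Univ. Math. J. 62 (2013), 1431--1441.

\bibitem{Ve2} C. Vernicos, Approximability of convex bodies and volume entropy in Hilbert geometry. Pacific J. Math. 287 (2017), 223--256.

\bibitem{VW} C. Vernicos and C. Walsh, Flag-approximability of convex bodies and volume growth of Hilbert geometries. Ann. Sci. \'Ec. Norm. Sup\'er. 54 (2021), 1297--1314.

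\bibitem{Vu} V. H. Vu, Sharp concentration of random polytopes. Geom. Funct. Anal. 15 (2005), 1284--1318.

\end{thebibliography}

\end{document}
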